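# Faster Causal Effects and Instantaneous Relations: Invariant Structural Functions Survive Sampling Only for Affine Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods for causal representation learning assume that structural functions stay fixed while the distribution of the transition noise changes. Instantaneous relations have recently been added to this model to represent causal effects faster than the observation interval. We determine when faster effects actually produce such a model. For a uniformly elliptic diffusion whose forcing changes in mean and variance, there are two cases. Either the dynamics are affine on a Lie group, or almost every three regimes rule out every invariant model, at all observation intervals outside a discrete set. The model may use any latent coordinates, any noise variables and any number of lags. When zero-delay effects are acyclic, only linearizable dynamics remain, and the known graph-identification conditions for this model then force the instantaneous graph to be empty. A parallel theorem holds for subsampled discrete-time systems. The obstruction also persists under approximation. For additive noise, nonlinear cross-effects and a short interval $\Delta$, the best invariant model has error of order $\Delta^{3/2}$, and a model without instantaneous edges already attains this order.

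## 1 Introduction

Causal representation learning (CRL) for time series tries to recover latent states, and the causal relations among them, from observations that mix the states nonlinearly. One route to identifiability uses nonstationarity. Given the past, the state is assumed to be an invertible function of a transition noise. This function is the same in all regimes, and only the law of the noise changes. We call such a model *invariant*. Independent innovation analysis (IIA; Morioka et al., 2021), LEAP (Yao et al., 2022) and the nonlinear structural autoregression of Virolainen (2026) have this form.

Instantaneous relations are commonly justified as the trace of effects that act faster than the sampling (Hyvärinen et al., 2010; Lippe et al., 2023). Yamada et al. (2026) combine the two ideas in iCReN. They identify latent states and both instantaneous and lagged graphs under a rank condition. They also note that, when instantaneous edges are present, this condition fails if the noise is a function of the current state plus a function of the past.

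The use of such theorems depends on a prior question: does a system with faster causal effects satisfy the model after sampling? With one regime it always does, because conditional quantiles represent any positive transition density. With several regimes the question is substantive. It is not enough to observe that functional forms change under composition, since the learner may choose new states, new noise variables and longer lags.

We answer this question with three contributions. First, we classify the diffusions that admit an invariant model after sampling. Under acyclic zero-delay effects, the systems that remain fall into the separable class that iCReN's rank condition excludes. Second, we show that a discrete-time invariant model survives the removal of every second observation only if it is a linear autoregression in suitable coordinates. Third, we determine the order of the best approximation at short intervals. Instantaneous edges improve this order when the states are observed, but not when the representation is learned.

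## 2 Related Work

The effect of sampling on causal structure has mostly been studied for observed variables. Bergstrom (1966) derived simultaneous equations as trapezoidal approximations to linear stochastic differential equations. Gong et al. (2015) identify subsampled linear autoregressions using non-Gaussianity. Fan et al. (2024) show that temporal aggregation can destroy nonlinear functional relations and conditional independences. Pennig et al. (2026) point out that sampling does not preserve exclusion restrictions. Our results allow arbitrary changes of state and noise coordinates. In a complementary direction, Wang et al. (2026) work directly with a latent diffusion and identify it from two diffusion regimes.

The closest mathematical work concerns pathwise representations. Lázaro-Camí and Ortega (2009) extend the Lie–Scheffers theory of superposition rules to stochastic equations. Jouan (2010) characterizes control systems that are linear on Lie groups, and Barrau and Bonnabel (2017) study the related class of group-affine dynamics. For discrete operations, Aczél et al. (1960) show that generalized associativity forces a group structure. The sufficiency parts of our theorems belong to this classical theory. The new part is necessity when no pathwise identity is given and only three transition laws are available. Table 1 summarizes the comparison.

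**Table 1.** Closely related results.

| Work | Dynamics | Hypothesis | Conclusion |
|---|---|---|---|
| Bergstrom (1966) | Linear, observed | Short interval | Approximate simultaneous model |
| Lázaro-Camí and Ortega (2009) | Nonlinear | Pathwise superposition rule | Lie-theoretic structure |
| Yamada et al. (2026) | Nonlinear, latent | Invariant model at the observed rate | Identification of states and graphs |
| This paper | Nonlinear, latent | Invariant model for three generic regimes | The faster dynamics are affine |

## 3 Problem Setup

**Fast dynamics.** A state $s(\tau)\in\mathbb R^d$ follows the Stratonovich equation

$$
ds=V_0(s)\,d\tau+\sum_{i=1}^d V_i(s)\circ\bigl(\mu_i\,d\tau+\sqrt{v_i}\,dW_i\bigr),\tag{1}
$$

where the $W_i$ are independent Brownian motions. The drift $V_0$ carries effects of finite speed. The matrix $V=[V_1,\dots,V_d]$ determines how the forcing enters. It is diagonal if each forcing acts on one component, and lower triangular if zero-delay effects form an acyclic graph. *Additive noise* means $V=I$, and we then write $b=V_0$.

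**Assumption 1.** The fields are smooth, their derivatives of every positive order are bounded, and $V$ and $V^{-1}$ are bounded.

**Nonstationary forcing.** A *regime* is a parameter $\theta=(\mu,v)\in\Theta=\mathbb R^d\times(0,\infty)^d$. We write $D=\operatorname{diag}(v)$. An observed auxiliary variable $u_t$ selects the regime $\theta_{u_t}$ during the $t$-th interval. "Almost every" refers to Lebesgue measure, so it covers regimes drawn independently from any density on $\Theta$.

**Observation model.** We observe $x_t=g(s(t\Delta))$, where $\Delta>0$ and $g$ is a Borel injection into a standard Borel space. Every function of an observation can therefore be written as a function of the state. Let $P_\theta^y$ be the law of $s(\Delta)$ given $s(0)=y$, and let $p_\theta(s\mid y)$ be its density.

**Definition 1 (Invariant model).** Regimes $(\theta_u)$ *admit an invariant model* if there are a lag $L\ge1$ and laws $Q_u$ on a standard Borel space with the following property. For almost every history $\mathbf y=(y_1,\dots,y_L)$, listed from the most recent state, some Borel injection $r(\cdot,\mathbf y)$ maps $P_{\theta_u}^{y_1}$ to $Q_u$ for every $u$.

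Here $r$ is the inverse transition function composed with the encoder. The definition requires no smoothness, independence of components, sparsity or acyclicity. It includes the models of IIA, LEAP and iCReN with every choice of latent coordinates.

## 4 Representability Analysis

We first classify the systems that admit an invariant model. We then derive the consequence for instantaneous graphs and treat discrete fast dynamics.

### 4.1 Existence of an Invariant Model

Write $[X,Y]=(\partial Y)X-(\partial X)Y$ for the Lie bracket.

**Definition 2.** System (1) is *group-affine* if each $[V_i,V_j]$, with $1\le i\le d$ and $0\le j\le d$, is a linear combination of $V_1,\dots,V_d$ with constant coefficients. It is *linearizable* if a diffeomorphism $w$ of $\mathbb R^d$ turns it into

$$
dw=(Bw+c+\mu)\,d\tau+D^{1/2}dW
$$

for a constant matrix $B$ and vector $c$.

**Theorem 1 (Rigidity of invariant models).** Under Assumption 1, the following statements hold.

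**(i) Group-affine systems.** If the system is group-affine, every collection of regimes admits an invariant model at every $\Delta$.

**(ii) All other systems.** Otherwise there is a set $\mathcal R\subset(0,\infty)$, finite in each bounded interval, such that for every $\Delta\notin\mathcal R$, almost every triple of regimes admits no invariant model.

**(iii) Acyclic zero-delay effects.** If $V$ is lower triangular, the system is group-affine if and only if it is linearizable.

The drift is not assumed to be generic or analytic, and it may contain feedback. For additive noise, group-affine simply means that $b$ is affine. A collection that contains a triple from (ii) also admits no invariant model, so adding regimes cannot help.

The proof begins with the likelihood ratio between two regimes. In an invariant model its distribution cannot depend on the past. Two analytic continuations transfer this property to vanishing noise. There it yields a matrix invariant of the deterministic flow, whose expansion in $\Delta$ contains the Lie brackets.

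The exceptional intervals can be removed when the noise is additive and the faster effects are acyclic.

**Theorem 2 (Every observation interval).** Suppose that Assumption 1 holds, $V=I$, and each $b_l$ depends only on $s_1,\dots,s_l$. If $b$ is not affine, then for every $\Delta>0$, almost every triple of regimes admits no invariant model.

For example, take $b(s)=(-s_1,\ \tanh s_1-s_2)$. This system has a single edge $1\to2$, yet three generic regimes exclude every invariant model at every sampling rate. Theorems 1 and 2 are proved in Appendices A.1–A.4.

### 4.2 Consequence for the Instantaneous Graph

Consider a structural model for the observations with latent states $z_t\in\mathbb R^d$, an acyclic instantaneous graph, positive transition densities and independent noise components $\epsilon_{t,i}$. Let $\mathcal E_{\rm inst}$ be the edge set of the Markov network of $z_t$ given the past and the regime. The graph-identification theorem of Yamada et al. (2026, Theorem 2) includes the following two hypotheses.

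**(E) Exponential-family modulation.** The observation function and the map $(z_t,\text{past})\mapsto(\epsilon_t,\text{past})$ are $C^2$ diffeomorphisms. Each noise component belongs to an exponential family with $K\ge2$ sufficient statistics $T_{ik}$ that are $C^2$ and linearly independent modulo constants. The differences of the natural parameters across regimes span $\mathbb R^{dK}$.

**(V) Instantaneous variation.** Collect the following derivatives in $z_t$ of a log-density ratio between regimes: first derivatives, pure second derivatives, and mixed derivatives along $\mathcal E_{\rm inst}$. At each $z_t$, these vectors span dimension $2d+|\mathcal E_{\rm inst}|$ as the regime and the past vary.

**Corollary 1 (No instantaneous edges).** Suppose that Assumption 1 holds, $V$ is lower triangular, and $g$ is a $C^2$ diffeomorphism of $\mathbb R^d$. Exclude the intervals in $\mathcal R$, if any; none need be excluded in the setting of Theorem 2. For almost every finite collection of regimes, every structural model of the observations that satisfies (E) has these properties.

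1. After component-wise reparametrization, its noise is a function of $z_t$ plus a function of $z_{t-1}$.
2. A change of latent coordinates removes all its instantaneous edges.
3. If it also satisfies (V), it has no instantaneous edges.

This does not contradict the theorem of Yamada et al. It shows that, for generic regimes and intervals, an instantaneous edge certified by that theorem cannot have arisen from sampling such a system. The proof is in Appendix A.5.

### 4.3 Discrete Fast Dynamics

The rigidity does not depend on Brownian forcing. Let $s_n=F(s_{n-1},\zeta_n)$ with independent noises $\zeta_n$, and observe every $k$-th state. The regime is again fixed within each observation interval.

**Theorem 3 (Rigidity under subsampling).** Suppose that the following conditions hold.

**(i) Regularity.** The map $F$ is smooth, and $F(s,\cdot)$ and $F(\cdot,\zeta)$ are diffeomorphisms of $\mathbb R^d$. The matrix $\partial_\zeta F$ is lower triangular and bounded, with bounded inverse. The $k$-step transition densities are positive and $C^2$ in both states.

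**(ii) Noise family.** The noise density is proportional to $\prod_i\pi_i(\zeta_i)\exp(\theta_i\cdot T_i(\zeta_i))$, with $\pi_i>0$. Each $T_i$ has $K$ real-analytic entries that are linearly independent modulo constants. Regimes range over a connected open set of natural parameters in $\mathbb R^{dK}$.

**(iii) Sampling factor.** $2\le k\le K$.

If there are diffeomorphisms $w,\psi$ and a matrix $B$ such that

$$
w(F(s,\zeta))=Bw(s)+\psi(\zeta),\tag{2}
$$

then every collection of regimes admits an invariant model. Otherwise almost every triple admits none.

The case $k=2$ is available whenever $K\ge2$, including for Gaussian noise. The structural functions may be nonadditive and may have instantaneous relations of their own. The proof is in Appendix A.6.

## 5 Approximation Analysis

An inexact model could still be useful if instantaneous edges captured the leading effect of the fast dynamics and invariance failed only at a higher order. We show that this happens for observed states but not for learned ones.

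Assume additive noise. Let $\mathcal K$ be a closed ball on which $\partial_j^2b_l$ is nonconstant for some $j\ne l$. Such a ball exists unless every cross-derivative $\partial_jb_l$ is constant. Indeed, bounded gradients force a constant $\partial_j^2b_l$ to vanish, and then force the coefficient of $s_j$ in $b_l$ to be constant.

For fitted one-lag kernels $\hat P_u^y$, define

$$
\operatorname{err}(\hat P)=\sum_u\frac1{|\mathcal K|}\int_{\mathcal K}\|P_{\theta_u}^y-\hat P_u^y\|_1\,dy,
$$

where $\|\cdot\|_1$ is the total variation norm.

**Theorem 4 (Order of the best approximation).** Under Assumption 1, for almost every finite collection of at least $d+2$ regimes, there are $c,C>0$ such that the following hold for all sufficiently small $\Delta$.

**(i) Learned states without instantaneous edges.** The model

$$
s_t-\tfrac\Delta2b(s_t)=s_{t-1}+\tfrac\Delta2b(s_{t-1})+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(\Delta\mu_u,\Delta D_u),\tag{3}
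$$

has error at most $C\Delta^{3/2}$. It has no instantaneous edges in the coordinates $z=s-\frac\Delta2b(s)$.

**(ii) Arbitrary invariant models.** Every family $\hat P$ that satisfies Definition 1 has error at least $c\Delta^{3/2}$.

**(iii) True states without instantaneous edges.** Every family $\hat P$ that makes the components of $s_t$ independent given $s_{t-1}$ has error at least $c\Delta$.

Equation (3) is the nonlinear form of Bergstrom's approximation. In the true coordinates, its instantaneous edges are the edges of the fast graph, and they reduce the error from order $\Delta$ to order $\Delta^{3/2}$. This supports the usual interpretation of instantaneous relations among observed variables. An encoder, however, can absorb these edges completely. By (ii), no further edges or nonlinearities within the invariant class improve the error by more than a constant factor. The proof is in Appendix A.7.

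## 6 Discussion and Conclusion

The obstruction comes from noise that varies inside an observation interval. If the forcing is drawn once per interval and then held constant, a system as in Theorem 2 does satisfy an invariant model, because its endpoint is a triangular diffeomorphism of the forcing. Invariance is thus also an assumption about the timing of the noise. Lemma 1 gives a check that needs no latent representation: within each regime, the transition likelihood ratio must be independent of the past.

The analysis has limits. It uses changes in both means and variances, and does not cover families that vary only one of them. We do not know whether two regimes suffice, whether exceptional intervals really occur, or whether Theorem 3 extends to $k>K$. Hidden fast variables and degenerate noise are not treated. The impossibility results also do not apply to methods that make no invariance assumption across noise regimes, such as IDOL (Li et al., 2025).

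Within this scope, nonlinear faster effects are incompatible with invariant structural functions at the observed rate. At short intervals, their leading contribution can be absorbed into the learned representation.

### AI use statement

This paper was written by an AI system. It is theoretical and reports no experiments.

## References

- J. Aczél, V. D. Belousov and M. Hosszú. Generalized associativity and bisymmetry on quasigroups. *Acta Math. Acad. Sci. Hungar.* 11, 1960.
- A. Barrau and S. Bonnabel. The invariant extended Kalman filter as a stable observer. *IEEE Trans. Automat. Control* 62, 2017.
- A. R. Bergstrom. Nonrecursive models as discrete approximations to systems of stochastic differential equations. *Econometrica* 34, 1966.
- D. Blackwell. Comparison of experiments. *Second Berkeley Symposium*, 1951.
- D. Dacunha-Castelle and D. Florens-Zmirou. Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19, 1986.
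- S. Fan, M. Gong and K. Zhang. On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*, 2024.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
- M. Gong, K. Zhang, B. Schölkopf, D. Tao and P. Geiger. Discovering temporal causal relations from subsampled data. *ICML*, 2015.
- A. Hyvärinen, K. Zhang, S. Shimizu and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR* 11, 2010.
- P. Jouan. Equivalence of control systems with linear systems on Lie groups and homogeneous spaces. *ESAIM: COCV* 16, 2010.
- H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.
- J.-A. Lázaro-Camí and J.-P. Ortega. Superposition rules and stochastic Lie–Scheffers systems. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.
- Z. Li et al. On the identification of temporally causal representation with instantaneous dependence. *ICLR*, 2025.
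- P. Lippe et al. Causal representation learning for instantaneous and temporal effects in interactive systems. *ICLR*, 2023.
- S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272, 2021.
- H. Morioka, H. Hälvä and A. Hyvärinen. Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*, 2021.
- R. S. Palais. A global formulation of the Lie theory of transformation groups. *Mem. Amer. Math. Soc.* 22, 1957.
- L. Pennig, S. W. Mogensen and N. Kilbertus. Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674, 2026.
- S. Virolainen. A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486, 2026.
- Y. Wang, W. Wang, H. Li, M. Gong and K. Zhang. Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.
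- T. Yamada, H. Morioka and Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.
- W. Yao, Y. Sun, A. Ho, C. Sun and K. Zhang. Learning temporally causal latent processes from general temporal data. *ICLR*, 2022.

## A Proofs

We use three standard consequences of Assumption 1. See Kunita (1990), Freidlin and Wentzell (2012, Chapter 2), and Menozzi et al. (2021) for positivity.

- The density $p_\theta(s\mid y)$ is positive, smooth in $(s,y)$ by parabolic regularity, and jointly Borel in all arguments.
- The semigroup preserves $C_b^\infty$, with bounds uniform over bounded times. It solves the backward equation with generator $L_\theta=V_0+\sum_i\mu_iV_i+\frac12\sum_iv_iV_i^2$.
- Under the regime $(\mu,\varepsilon v)$, the solution has a Taylor expansion in $\sqrt\varepsilon$ in every $L^p$, obtained by differentiating (1).

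We also use that a nonzero real-analytic function on a connected open set vanishes only on a null set. The standard basis vectors are denoted by $e_i$.

### A.1 Likelihood Ratios and Analytic Continuation

We first remove the unknown model from the problem. The idea that the law of a likelihood ratio is an invariant of a statistical experiment goes back to Blackwell (1951).

For a triple $(\theta_0,\theta_1,\theta_2)$, let $\ell(s,y)=p_{\theta_1}(s\mid y)/p_{\theta_0}(s\mid y)$. Let $\mathcal T$ be the set of triples for which

$$
\int\chi(\ell(s,y))\,P_{\theta_2}^y(ds)\quad\text{does not depend on }y\tag{4}
$$

for every bounded continuous $\chi$. The integral is continuous in $y$ by Scheffé's lemma. Countably many $\chi$ and $y$ suffice to check (4), so $\mathcal T$ is Borel.

**Lemma 1.** Every triple that admits an invariant model belongs to $\mathcal T$.

*Proof.* A Borel injection between standard Borel spaces is a Borel isomorphism onto its image. Hence $\ell(\cdot,y_1)=(dQ_1/dQ_0)\circ r(\cdot,\mathbf y)$ almost everywhere. The integral in (4) therefore equals $\int\chi(dQ_1/dQ_0)\,dQ_2$ for almost every $y$, and by continuity for every $y$. ∎

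**Lemma 2.** For bounded continuous $\varphi$ and fixed $y$, the map $\theta\mapsto\int\varphi\,dP_\theta^y$ is real analytic on $\Theta$.

*Proof.* Fix $\theta$ and an integer $m>d/2$. Let $\|\cdot\|_j$ be the $H^j$ norm with weight $\rho(s)=(1+|s|^2)^{-d-1}$. For functions on $[0,\Delta]\times\mathbb R^d$ with bounded spatial derivatives of all orders, set

$$
\|f\|_*^2=\sum_{j=0}^m\Bigl(\sup_\tau\tau^j\|f(\tau)\|_j^2+\int_0^\Delta\tau^j\|f(\tau)\|_{j+1}^2\,d\tau\Bigr).
$$

Let $\mathcal A$ be one of the operators $V_i$ or $\frac12V_i^2$, and suppose that $\partial_\tau f=L_\theta f+\mathcal Aq$. Take spatial derivatives of order at most $j$, multiply each by $\rho$ times the same derivative of $f$, and integrate by parts. The only unbounded coefficient is the undifferentiated drift, and its contribution is controlled by $|\operatorname{div}(\rho V_0)|\le C\rho$. Ellipticity gives

$$
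\frac d{d\tau}\|f\|_j^2+c\|f\|_{j+1}^2\le C\bigl(\|f\|_j^2+\|q\|_{j+1}^2\bigr).
$$

For $j=0$, apply Grönwall's inequality. For $j\ge1$, multiply by $\tau^j$ and integrate. The resulting term $\int\tau^{j-1}\|f\|_j^2$ is controlled at level $j-1$. Thus

$$
\|f\|_*\le C\bigl(\|f(0)\|_0+\|q\|_*\bigr).\tag{5}
$$

For $\varphi\in C_b^\infty$, let $f_\alpha$ solve the backward equation at parameter $\theta+\alpha$ with initial value $\varphi$. Duhamel's formula gives $f_\alpha=f_0+S_\alpha f_\alpha$, where

$$
(S_\alpha q)(\tau)=\int_0^\tau e^{(\tau-\tau')L_\theta}(L_{\theta+\alpha}-L_\theta)q(\tau')\,d\tau'.
$$

The operator $S_\alpha$ is linear in $\alpha$, and its norm is at most $C|\alpha|$ by (5). The series $\sum_nS_\alpha^nf_0$ therefore converges on a complex neighborhood of zero that does not depend on $\varphi$. By Sobolev embedding, $f_\alpha(\Delta,y)$ has a holomorphic extension there, bounded by $C_y\|\varphi\|_0$. Bounded pointwise approximation extends this to every bounded continuous $\varphi$. ∎

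### A.2 An Invariant of the Deterministic Flow

Let $X_\mu=V_0+\sum_i\mu_iV_i$, and let $\Gamma_y(\mu)$ be its time-$\Delta$ flow from $y$. Define a matrix $A_\mu(s)$ by

$$
[V_i,X_\mu]=\sum_lA_\mu(s)_{li}V_l.
$$

This matrix is affine in $\mu$. The system is group-affine exactly when $A_\mu(s)$ is independent of $s$ for every $\mu$.

Perturb the forcing by $\delta\mu(\tau)$ and write the first-order displacement as $V(s)\eta$. Then $\dot\eta=A_\mu(s)\eta+\delta\mu$. Let $\Phi$ be the propagator of this linear equation along the trajectory from $y$, and set

$$
M=\int_0^\Delta\Phi(\Delta,\tau)\,d\tau,\qquad C_i=\int_0^\Delta\Phi(\Delta,\tau)e_ie_i^\top\Phi(\Delta,\tau)^\top d\tau.
$$

Where $M$ is invertible, define

$$
\Sigma_i(y,\mu)=M^{-1}C_iM^{-\top}=\int_0^\Delta\kappa\kappa^\top d\tau,\qquad\kappa(\tau)=M^{-1}\Phi(\Delta,\tau)e_i.\tag{6}
$$

With $V$ evaluated at the endpoint, $\partial_\mu\Gamma_y=VM$. Under the regime $(\mu,\varepsilon v)$,

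$$
s(\Delta)=\Gamma_y(\mu)+\sqrt\varepsilon\,Y_1+\varepsilon Y_2+O_{L^p}(\varepsilon^{3/2}),
$$

where $Y_1$ is centered with covariance $\mathsf C=V(\sum_iv_iC_i)V^\top$, and $\mathbb EY_2$ is smooth in $\mu$. For bounded $\varphi$ that is smooth near $\Gamma_y(\mu)$, it follows that

$$
\int\varphi\,dP^y_{(\mu,\varepsilon v)}=\Bigl[\varphi+\varepsilon\bigl(\tfrac12\operatorname{tr}(\mathsf C\nabla^2\varphi)+\mathbb EY_2\cdot\nabla\varphi\bigr)\Bigr](\Gamma_y(\mu))+o(\varepsilon).\tag{7}
$$

**Lemma 3.** If $\mathcal T$ has positive measure, then $\Sigma_i(y,\mu)=\Sigma_i(y',\mu)$ whenever both are defined.

*Proof.* By Fubini's theorem, there are a regime $\theta_0$ and a set $E$ of positive measure such that, for each $\theta_1\in E$, property (4) holds for a set of $\theta_2$ of positive measure. By Lemma 2 it then holds for every $\theta_2$.

Fix $\theta_1\in E$ and $v$, and take $\theta_2=(\mu,\varepsilon v)$. Letting $\varepsilon\to0$ in (4) shows that

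$$
\lambda(\mu):=\ell(\Gamma_y(\mu),y)=\ell(\Gamma_{y'}(\mu),y').
$$

Choose a neighborhood $U$ of the given $\mu$ on which $\Gamma_y$ and $\Gamma_{y'}$ are diffeomorphisms onto their images. At each point of $U$, choose $\chi$ equal to the identity near $\lambda(\mu)$, and compare the terms of order $\varepsilon$ in (7). In the coordinates $\mu$, this gives $\mathcal D\lambda=0$ on $U$, where

$$
\mathcal D=\tfrac12\sum_iv_i\operatorname{tr}\bigl((\Sigma_i(y,\mu)-\Sigma_i(y',\mu))\nabla_\mu^2\bigr)+\text{first-order terms}.
$$

The coefficients of $\mathcal D$ are smooth and do not depend on $\theta_1$.

Transport $\mathcal D$ to $U'=\Gamma_y(U)$. There it annihilates $p_{\theta_1}(\cdot\mid y)/p_{\theta_0}(\cdot\mid y)$. With $\mathcal D^*$ the formal adjoint, every $\psi\in C_c^\infty(U')$ therefore satisfies

$$
\int\frac{\mathcal D^*\psi(s)}{p_{\theta_0}(s\mid y)}\,P^y_{\theta_1}(ds)=0\qquad(\theta_1\in E).
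$$

A second application of Lemma 2 extends this identity to every $\theta_1$. Take $\theta_1=(\mu,\varepsilon v)$ with $\mu\in U$, and let $\varepsilon\to0$. We obtain $\mathcal D^*\psi=0$ on $U'$ for every $\psi$, so $\mathcal D=0$. Its second-order coefficients vanish for every $v$, which proves the claim. ∎

### A.3 Proof of Theorem 1

**Part (ii).** Put $a_i(y,\mu)=A_\mu(y)e_i$. For small $\Delta$,

$$
\Delta\,\kappa(\tau)=e_i+(\Delta/2-\tau)a_i+O(\Delta^2).
$$

Since $\int_0^\Delta\kappa=e_i$ exactly, (6) gives

$$
\Delta\Sigma_i=e_ie_i^\top+\frac{\Delta^2}{12}a_ia_i^\top+O(\Delta^3).\tag{8}
$$

The left side is smooth in $(\Delta,y,\mu)$ near $\Delta=0$, so (8) may be differentiated in $(y,\mu)$.

The system is not group-affine, so some $a_i$ depends on $y$. Then $a_ia_i^\top$ also depends on $y$, because a continuous map from $\mathbb R^d$ to a set $\{a,-a\}$ is constant. Choose $y$ and $j$ for which $\partial_{y_j}(a_ia_i^\top)(y,\cdot)$ is a nonzero polynomial in $\mu$. Set

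$$
\mu^*=-V(y)^{-1}V_0(y),
$$

so that $y$ is an equilibrium of $X_{\mu^*}$. Some derivative $\partial_\mu^\alpha$ of the polynomial is nonzero at $\mu^*$. By (8),

$$
Z(\Delta):=\partial_\mu^\alpha\partial_{y_j}(\Delta\Sigma_i)(y,\mu^*)
$$

is nonzero for small $\Delta>0$.

As functions of $\Delta$, the matrices $M$ and $C_i$ start at zero and solve

$$
\dot M=A_\mu(\Gamma)M+I,\qquad\dot C_i=A_\mu(\Gamma)C_i+C_iA_\mu(\Gamma)^\top+e_ie_i^\top,
$$

where $\dot\Gamma=X_\mu(\Gamma)$. At $(y,\mu^*)$ the trajectory is constant. Each derivative of $\Gamma$, $M$ or $C_i$ in $(y,\mu)$ thus solves a linear equation with constant coefficients, forced by a polynomial in previously determined derivatives. By induction, all these derivatives are entire in $\Delta$.

Consequently, $Z$ is a nonzero entire matrix function divided by a power of $\det(M/\Delta)$. This determinant is entire and equals one at zero. Let $\mathcal R$ consist of the positive zeros of the numerator or the denominator. It is finite in each bounded interval.

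For $\Delta\notin\mathcal R$, the matrix $\Sigma_i$ is defined near $(y,\mu^*)$ and depends on $y$ there. By Lemma 3, $\mathcal T$ is null. Lemma 1 completes the proof.

**Part (i).** The fields $V_1,\dots,V_d$ span a Lie algebra $\mathfrak g$ of complete vector fields. A finite-dimensional Lie algebra of complete fields integrates to a right action of its simply connected group $G$ (Palais, 1957). Since $V$ is invertible, this action is transitive with discrete stabilizers. The orbit map $G\to\mathbb R^d$ is a covering, and hence a diffeomorphism. We may therefore regard the $V_i$ as left-invariant fields on $G$.

Let $\phi_\tau$ be the flow of $V_0$. Pullback by $\phi_\tau$ preserves $\mathfrak g$, because $[V_0,\mathfrak g]\subset\mathfrak g$. Thus $\phi_{-\tau}(s(\tau))$ solves a Stratonovich equation whose time-dependent fields are left-invariant. Its left translate by $y^{-1}$ solves the same equation from the identity. Hence

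$$
r(s,y)=y^{-1}\phi_{-\Delta}(s)
$$

has a law independent of $y$ in every regime, and it is injective in $s$.

**Part (iii).** We need the following fact, which is also used for Theorem 3.

**Lemma 4.** Let $\Omega(s)$ be smooth and lower triangular, with $\Omega$ and $\Omega^{-1}$ bounded. Put $\omega=\Omega\,ds$. If $d\omega_l=\sum_{i<j}c_{ij}^l\,\omega_i\wedge\omega_j$ with constant coefficients, then $\omega=dw$ for a diffeomorphism $w$ of $\mathbb R^d$.

*Proof.* Suppose that $d\omega_l\ne0$. Choose $(i,j)$ maximal in the product order among the pairs with $c_{ij}^l\ne0$. By triangularity, $\omega_{i'}\wedge\omega_{j'}$ with $i'<j'$ contains $ds_i\wedge ds_j$ only if $i'\ge i$ and $j'\ge j$. The coefficient of $ds_i\wedge ds_j$ in $d\omega_l$ is therefore $c_{ij}^l\Omega_{ii}\Omega_{jj}$. It has a fixed sign and is bounded away from zero.

The integral of $d\omega_l$ over a square of side $R$ in the $(s_i,s_j)$-plane then has magnitude at least $cR^2$. By Stokes' theorem it is $O(R)$, a contradiction. So $\omega$ is closed and equals $dw$. Since $(\partial w)^{-1}$ is bounded, Hadamard's global inverse theorem shows that $w$ is a diffeomorphism. ∎

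For a group-affine system, apply Lemma 4 to $\Omega=V^{-1}$. In the coordinates $w$ we have $V_i=\partial/\partial w_i$. The brackets $[V_i,V_0]$ are constant, so $V_0$ is affine. The converse is immediate. ∎

### A.4 Proof of Theorem 2

Here $A_\mu=\partial b$ is lower triangular. The matrix $M$ is lower triangular with positive diagonal, so $\Sigma_i$ is defined everywhere. By Lemmas 1 and 3, it suffices to find a nonzero derivative of some $\Sigma_i$ in $y$.

Choose $y$ such that $\partial^2b(y)\ne0$ and each column of $\partial b$ is either nonzero at $y$ or zero near $y$. This is possible because the boundary of a closed set is nowhere dense. Fix $\mu=-b(y)$ and write $A=\partial b(y)$.

Let $n$ be the smallest index for which the Hessian $H$ of $b_n$ at $y$ is nonzero. By triangularity, we may restrict all matrices to their leading $n\times n$ blocks. Let $i$ be the largest index of a nonzero row of $H$, and let $j$ be the largest index with $H_{ij}\ne0$. The choice of $y$ implies $Ae_i\ne0$.

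Let $\delta$ denote differentiation in the initial state along $e_j$. The trajectory changes by $e^{\tau A}e_j$. The subspace $\mathcal F=\operatorname{span}(e_i,\dots,e_n)$ is preserved by lower triangular matrices. For $x\in\mathcal F$, the choice of indices gives

$$
\delta A(\tau)\,x=H_{ij}e^{A_{jj}\tau}x_i\,e_n.
$$

Duhamel's formula yields

$$
\delta\Phi(\Delta,\tau)\,x=\psi(\tau)e^{A_{ii}(\Delta-\tau)}x_i\,e_n,\qquad
\psi(\tau)=H_{ij}\int_\tau^\Delta e^{(A_{nn}-A_{ii})(\Delta-\tau')+A_{jj}\tau'}d\tau'.
$$

The function $\psi$ is strictly monotone. The vector $\kappa$ in (6) lies in $\mathcal F$, and its entry $\kappa_i=e^{A_{ii}(\Delta-\tau)}/M_{ii}$ is a positive probability density on $[0,\Delta]$. With $\bar\psi=\int\psi\kappa_i$, we obtain

$$
\delta\kappa=M^{-1}(\delta\Phi\,e_i-\delta M\,\kappa)=\frac{M_{ii}}{M_{nn}}(\psi-\bar\psi)\kappa_i\,e_n.
$$

Hence $\delta\Sigma_i$ is a positive multiple of $e_nq^\top+qe_n^\top$, where $q=\int(\psi-\bar\psi)\kappa_i\kappa\,d\tau$. It vanishes only if $q=0$.

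Let $l$ be the first index with $A_{li}\ne0$. The function $(e^{\tau A})_{li}$ is strictly monotone, since its derivative is $(e^{\tau A}Ae_i)_l=e^{A_{ll}\tau}A_{li}$. Therefore

$$
(Mq)_l=\int_0^\Delta(\psi-\bar\psi)\,(e^{(\Delta-\tau)A})_{li}\,\kappa_i\,d\tau
$$

is the covariance of two strictly monotone functions under a positive density. It is nonzero, and so is $\delta\Sigma_i$. ∎

### A.5 Proof of Corollary 1

Condition (E) requires at least three regimes and provides an invariant model. By Theorem 1 or Theorem 2, the fast system is linearizable. In its linear coordinates, $\xi=w_t-e^{\Delta B}w_{t-1}$ is Gaussian and independent of the past in each regime.

Each log-density ratio is therefore a polynomial of degree at most two in $\xi$. The spanning condition in (E) gives

$$
T_{ik}(\epsilon_{t,i})=q_{ik}(\xi)
$$

for fixed polynomials $q_{ik}$ of degree at most two. For a fixed past, $\xi\mapsto\epsilon_t$ is a diffeomorphism. Thus $q_{i1},\dots,q_{iK}$ are linearly independent modulo constants, and their gradients are parallel at every point.

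Write $S=\nabla q_{i1}$ and $S'=\nabla q_{i2}$. Their entries are affine functions satisfying $S_aS'_b=S_bS'_a$. If two entries $S_a,S_b$ were linearly independent, homogenization and unique factorization would give $S'_a=cS_a$. It would follow that $S'=cS$, which is impossible.

Hence $S$ has a fixed direction $n_i$, and every $q_{ik}$ is a polynomial of degree at most two in $n_i\cdot\xi$. Since $K\ge2$, their span together with the constants contains $n_i\cdot\xi$. We conclude that

$$
h_i(\epsilon_{t,i})=n_i\cdot w_t-n_i\cdot e^{\Delta B}w_{t-1}
$$

for a $C^2$ function $h_i$. Differentiation in $\xi$ shows that $h_i'$ never vanishes and that the $n_i$ are linearly independent. This proves statement 1. The coordinates $\tilde z_i=n_i\cdot w$ prove statement 2.

As functions of $z_t$, all log-density ratios lie in the span of $1$, the $\tilde z_{t,i}$ and the $\tilde z_{t,i}^2$. The rank in (V) is thus at most $2d$, as in Remark 1 of Yamada et al. (2026). So (V) forces $\mathcal E_{\rm inst}=\emptyset$. By positivity, the components of $z_t$ are then conditionally independent.

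Finally, each structural function is strictly monotone in its noise, in a fixed direction. It is therefore determined by the noise law and by the conditional law of its output given the past and its predecessors in the causal order. The latter law does not depend on those predecessors, so neither does the function. This proves statement 3. ∎

### A.6 Proof of Theorem 3

If (2) holds, take $r(s,y)=w(s)-B^kw(y)$.

For the other direction, Lemma 1 still applies. Suppose that $\mathcal T$ has positive measure, and choose $\theta_0$ and $E$ by Fubini's theorem as in Lemma 3. Write $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_k)$, and let $G_y(\boldsymbol\zeta)$ be the endpoint reached from $y$.

**Step 1: the likelihood ratio depends only on the fast noises.** The statistic $S=(\sum_nT_i(\zeta_{n,i}))_i$ is sufficient. The values of $T_i'$ span $\mathbb R^K$ and $k\le K$, so analyticity makes $S$ an immersion outside a null set. The conditional law of $\boldsymbol\zeta$ given $S$ is therefore purely atomic.

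If a bounded function of $\boldsymbol\zeta$ has mean zero on a set of parameters of positive measure, then its conditional mean given $S$ vanishes. This follows from analyticity in $\theta$ and uniqueness of Laplace transforms. We call this property completeness.

Fix $\theta_1\in E$ and put $\lambda_y=\ell(G_y(\boldsymbol\zeta),y)$. By (4) and completeness, $\lambda_y$ and $\lambda_0$ have the same conditional law given $S$. Almost surely this holds for all rational $y$, and by continuity for all $y$. For almost every $\boldsymbol\zeta$, the continuous function $y\mapsto\lambda_y(\boldsymbol\zeta)$ thus takes values in a countable set of atoms. It is constant. By continuity, $\lambda_y=\lambda_0$ everywhere.

**Step 2: the likelihood ratios detect every direction.** For fixed $y$, we claim that the gradients $\nabla_s\ell$, with $\theta_1\in E$, span $\mathbb R^d$ on an open dense set.

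Otherwise their rank is constant and less than $d$ on some open set $U$. After shrinking $U$, there is a nonvanishing $C^1$ field $X$ that annihilates all these ratios. Then

$$
\int\frac{\operatorname{div}(\psi X)}{p_{\theta_0}(\cdot\mid y)}\,dP_{\theta_1}^y=0\qquad(\psi\in C_c^1(U),\ \theta_1\in E).
$$

By completeness and separability, the same identities hold almost surely for the conditional law of the endpoint given $S$. With positive probability, this law has an atom $s^*\in U$. Take $\psi(s)=\varepsilon\psi_0((s-s^*)/\varepsilon)$ with $X(s^*)\cdot\nabla\psi_0(0)\ne0$. As $\varepsilon\to0$, dominated convergence leaves only the nonzero contribution of that atom. This contradiction proves the claim.

**Step 3: factorization.** The map $G_y$ is a submersion. By Step 2, the kernel of its differential equals the common kernel of the differentials $d\lambda_y$ on an open dense set. By Step 1 and continuity, $\ker\partial G_y(\boldsymbol\zeta)$ does not depend on $y$.

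Define $Y=(\partial_\zeta F)^{-1}\partial_sF$. Define $V(s,\zeta)=\partial_\zeta F(y,\zeta)$, where $y$ solves $F(y,\zeta)=s$. The kernel vectors supported on the first two noises are those with

$$
\delta\zeta_2=-Y(s,\zeta_2)V(s,\zeta_1)\,\delta\zeta_1,\qquad s=F(y,\zeta_1).
$$

As $y$ varies, $s$ covers $\mathbb R^d$. Hence $Y(s,\zeta_2)V(s,\zeta_1)=\Lambda(\zeta_1,\zeta_2)$ is independent of $s$. Put $\Omega(s)=V(s,0)^{-1}$ and $N(\zeta)=\Lambda(0,0)^{-1}\Lambda(\zeta,0)$. At $(y,\zeta)$ we obtain

$$
\Omega(F)\,\partial_\zeta F=N(\zeta),\qquad\Omega(F)\,\partial_sF=N(\zeta)\Lambda(0,\zeta)\,\Omega(y).\tag{9}
$$

The first identity says that $F(y,\cdot)$ pulls $\omega=\Omega\,ds$ back to a coframe that does not depend on $y$. Pullback commutes with $d$, so the coefficients $c_{ij}^l$ of $d\omega_l$ at $F(y,0)$ do not depend on $y$. They are therefore constant. Lemma 4 gives $\omega=dw$.

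The first identity in (9) now gives $w(F(y,\zeta))=\psi(\zeta)+m(y)$, where $\psi$ is a diffeomorphism. The second, at $\zeta=0$, gives $\partial m=B\,\partial w$ with $B=\Lambda(0,0)$. Absorbing a constant into $\psi$ proves (2). ∎

### A.7 Proof of Theorem 4

Put $h=\sqrt\Delta$ and $\xi=(s(\Delta)-y)/h$. Define

$$
R_h(\xi)=\xi-\tfrac h2\bigl(b(y)+b(y+h\xi)\bigr),\qquad\tilde R_h(\xi)=\xi-h\int_0^1b(y+h\tau\xi)\,d\tau.
$$

These maps do not depend on the regime, and they are diffeomorphisms for small $h$. Let $\beta_v(y)=\frac1{12}\sum_jv_j\partial_j^2b(y)$.

**Lemma 5.** In each regime, uniformly for $y\in\mathcal K$,

$$
\|\operatorname{law}(R_h(\xi))-\mathcal N(h\mu,D)\|_1=O(h^3),
$$

$$
\|\operatorname{law}(\tilde R_h(\xi))-\mathcal N(h\mu+h^3\beta_v(y),D)\|_1=O(h^4).
$$

*Proof.* We first show that the densities have expansions in $L^1$, using the bridge representation familiar from Dacunha-Castelle and Florens-Zmirou (1986).

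Let $B_\tau$ be Brownian motion with covariance $D$, and let $\varphi_D$ be the density of $B_1$. By Girsanov's theorem, $\xi$ has density $\varphi_D(\xi)\,\mathbb E[e^G\mid B_1=\xi]$, where

$$
G=\int_0^1a_\tau^\top D^{-1}dB_\tau-\frac12\int_0^1a_\tau^\top D^{-1}a_\tau\,d\tau,\qquad a_\tau=h\bigl(b(y+hB_\tau)+\mu\bigr).
$$

In every $L^p$, we have $G=hG_1+h^2G_2+h^3G_3+O(h^4)$, with each $G_n$ in a finite sum of Wiener chaoses. Since $|a_\tau|\le Ch(1+|B_\tau|)$, the variable $e^G$ is bounded in $L^2$ for small $h$. Expanding the exponential and conditioning gives the density as $\varphi_D\sum_{n\le3}h^nq_n+O_{L^1}(h^4)$, with polynomials $q_n$.

Pushforward by $R_h$ or $\tilde R_h$ preserves the $L^1$ norm of the remainder. Both maps are uniformly bi-Lipschitz, and the $h$-derivatives of their inverses and inverse Jacobians grow polynomially. Taylor's formula therefore gives $L^1$ expansions of the transformed densities, with remainder $O(h^4)$ uniformly on $\mathcal K$. The target Gaussians have such expansions too. It remains to compare coefficients against smooth compactly supported test functions.

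Now let $Z_\tau=s(\Delta\tau)$, so that $dZ=h^2(b(Z)+\mu)\,d\tau+h\,dB$. Integration by parts and Itô's formula give, in every $L^p$,

$$
\begin{aligned}
R_h(\xi)&=B_1+h\mu+h\int_0^1(\tfrac12-\tau)\,d\,b(Z_\tau)\\
&=B_1+h\mu+h^2\partial b(y)\,U+h^3Q+O(h^4),
\end{aligned}
$$

where

$$
U=\int_0^1(\tfrac12-\tau)\,dB_\tau,\qquad Q=\int_0^1(\tfrac12-\tau)\,\partial^2b(y)[B_\tau,dB_\tau].
$$

The drift in Itô's formula contributes only $O(h^4)$, because $\int_0^1(\frac12-\tau)\,d\tau=0$. For the same reason, the centered Gaussian $U$ is independent of $B_1$. The order-$h^2$ term therefore vanishes against test functions, which proves the first estimate.

Since $\int_0^1(\frac12-\tau)\tau\,d\tau=-\frac1{12}$,

$$
\mathbb E[Q\mid B_1]=-\tfrac1{12}\partial^2b(y)[B_1,B_1]+\beta_v(y).
$$

The error formula for the trapezoidal rule gives

$$
\tilde R_h(\xi)-R_h(\xi)=\tfrac{h^3}{12}\partial^2b(y)[B_1,B_1]+O_{L^p}(h^4).
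$$

Thus $\mathbb E\varphi(\tilde R_h(\xi))=\mathbb E\varphi(B_1+h\mu+h^3\beta_v(y))+O(h^4)$ for every test function $\varphi$. This proves the second estimate. ∎

**Part (i).** The residual $\epsilon_t$ in (3) is $hR_h(\xi)$. The claim follows from the first estimate of Lemma 5.

**Part (ii).** We construct a functional that is constant in $y$ for every invariant model but varies at order $h^3$ for the true kernels. We use only $d+2$ of the regimes.

Choose $y,y'\in\mathcal K$ and $j\ne l$ with $\partial_j^2b_l(y)\ne\partial_j^2b_l(y')$. The $d+2$ analytic functions

$$
1,\quad v_1^{-1},\ \dots,\ v_d^{-1},\quad v_l^{-1}\bigl(\beta_v(y)-\beta_v(y')\bigr)_l
$$

are linearly independent, because the last one contains the monomial $v_j/v_l$. For almost every choice of variances, there are therefore coefficients $c_u$ such that

$$
\sum_uc_u=0,\qquad\sum_uc_uD_u^{-1}=0,\qquad\gamma(y)\ne\gamma(y'),
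$$

where $\gamma=\sum_uc_uD_u^{-1}\beta_{v_u}$. Put

$$
m=\sum_uc_uD_u^{-1}\mu_u,\qquad k_h=-\tfrac12\sum_uc_u\bigl(\log\det(2\pi D_u)+h^2\mu_u^\top D_u^{-1}\mu_u\bigr).
$$

For a tuple $P$ of laws with densities $p_u$ relative to any dominating measure, define

$$
J(P)=\int\bigl(\min_up_u\bigr)\min\Bigl\{1,\ \Bigl|\sum_uc_u\log p_u-k_h\Bigr|\Bigr\},
$$

with integrand zero where some $p_u$ vanishes. The integrand is homogeneous of degree one in $(p_u)$. Hence $J$ is well defined and is unchanged by a common Borel injection. The integrand is also Lipschitz in each $p_u$ with constant $1+|c_u|$, so

$$
|J(P)-J(P')|\le C\sum_u\|P_u-P'_u\|_1.\tag{10}
$$

By Lemma 5 and (10), we may compute $J(P^y)$ up to $O(h^4)$ from the densities $q_u$ of $\mathcal N(h\mu_u+h^3\beta_{v_u}(y),D_u)$. Their quadratic terms cancel, leaving

$$
\sum_uc_u\log q_u(\eta)-k_h=h\,\eta\cdot\bigl(m+h^2\gamma(y)\bigr)+O(h^4),
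$$

with a remainder that is constant in $\eta$.

Let $\rho_h$ be the pointwise minimum of the densities of $\mathcal N(h\mu_u,D_u)$, and set $N_h(a)=\int\rho_h(\eta)|\eta\cdot a|\,d\eta$. Removing the truncation at one changes $J$ by an exponentially small amount. Replacing $\min_uq_u$ by $\rho_h$ changes it by $O(h^4)$. For $m\ne0$, dominated convergence then gives, uniformly on $\mathcal K$,

$$
\begin{aligned}
J(P^y)&=hN_h\bigl(m+h^2\gamma(y)\bigr)+O(h^4)\\
&=hN_h(m)+h^3\,\nabla N_0(m)\cdot\gamma(y)+o(h^3).
\end{aligned}\tag{11}
$$

Since $\rho_0>0$, the function $N_0$ is strictly convex on every line that misses the origin. On each such line parallel to $\gamma(y)-\gamma(y')$, its derivative vanishes at most once. The vector $m$ is a surjective linear function of the means. Thus, for almost every choice of means, $\nabla N_0(m)\cdot\gamma$ is a nonconstant continuous function on $\mathcal K$.

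For an invariant model, $J(\hat P^y)$ is constant for almost every $y$. Equations (10) and (11) give

$$
\operatorname{err}(\hat P)\ge c\inf_{a\in\mathbb R}\int_{\mathcal K}|J(P^y)-a|\,dy\ge c'h^3.
$$

**Part (iii).** Fix one regime and write $A=\partial b(y)$. We have

$$
R_h^{-1}(\eta)=\eta+hb(y)+\tfrac{h^2}2A\eta+O\bigl(h^3(1+|\eta|^2)\bigr).
$$

The first estimate of Lemma 5 and the Gaussian characteristic function yield

$$
\bigl|\mathbb Ee^{\mathrm i(\xi_j+\xi_l)}-\mathbb Ee^{\mathrm i\xi_j}\,\mathbb Ee^{\mathrm i\xi_l}\bigr|=\tfrac{h^2}2e^{-(v_j+v_l)/2}\,|v_jA_{lj}+v_lA_{jl}|+O(h^3).
$$

The left side vanishes for product laws and is Lipschitz in total variation. Since $\partial_jb_l$ is not identically zero on $\mathcal K$, neither is $v_jA_{lj}+v_lA_{jl}$ for almost every $v$. Integration over $\mathcal K$ gives $\operatorname{err}(\hat P)\ge ch^2$. ∎
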